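# Facial reduction with infinitely many linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis showed that a consistent convex program on a separable, order complete Banach lattice, with finitely many linear constraints, has Lagrange multipliers after reduction to the closed ideal generated by its feasible region. His objective is closed, with a dense, saturated domain in the positive cone containing 0. We add an equation $Tx=c$ with values in a Banach space, and prove that the theorem remains true for all such programs if and only if $T$ maps every principal ideal onto a closed subspace. Sufficiency needs neither separability nor order completeness, and has an analogue for general convex domains. In $L_1$ the condition forces $T$ to have finite rank. For Fourier constraints in $L_p$ of a compact metrizable abelian group, $1<p<2$, it holds exactly when the symmetric set of prescribed frequencies is a $\Lambda(q)$ set, where $q=p/(p-1)$.

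*Mathematics Subject Classification:* Primary 49K27, 90C48; secondary 46B42, 43A46

*Keywords:* Facial reduction; Lagrange multiplier; Banach lattice; Constrained approximation; Lacunary set

## 1. Introduction

Let $f:X\to(-\infty,+\infty]$ be a convex function on a real locally convex space, let $Y$ be a Banach space, and let $T:X\to Y$ and $A:X\to\mathbb R^n$ be continuous linear maps. Given a polyhedral cone $K\subset\mathbb R^n$, we study

$$\text{(P)}\qquad \inf\{f(x)\mid Tx=c,\ Ax-b\in K\}.$$

Write $D$ for the set of feasible points in $\operatorname{dom}f$, and call (P) *consistent* if $D\neq\emptyset$. Facial reduction, introduced by Borwein and Wolkowicz [3], dispenses with a constraint qualification by minimizing the Lagrangian only over a suitable set $E\supset D$.

For the partially finite problem, where $T$ is absent, Lewis [8] took $E$ to be the smallest closed face of $\operatorname{cl}\operatorname{dom}f$ containing $D$. His Theorem 3.5 gives multipliers if $D$ has nonempty quasi relative interior and $E\cap\operatorname{dom}f$ is dense in $E$. His Theorem 3.9 verifies these hypotheses when $X$ is a separable, order complete Banach lattice, $f$ is closed, and $\operatorname{dom}f$ is a dense, saturated subset of $X_+$ containing 0. In that case $E$ is the positive cone of the closed ideal generated by $D$. One consequence is the formula of Micchelli, Smith, Swetits and Ward [11] for constrained $L_p$ approximation.

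Later, Csiszár and Matúš [4] treated very general integral functionals with finitely many moment constraints. Scott [16] and Lin, Liu and Lourenço [9] have recently developed facial reduction for sums of convex functions in finite dimensions. For infinitely many constraints, the standard theorems assume a qualification at the given right-hand side [19]. Weaker, algebraic qualifications give multipliers that need not be continuous [7].

We determine how far the finiteness in Lewis's theorem can be relaxed. The main result, Theorem 3.6, shows that in his setting the conclusion holds for all consistent problems (P), with a multiplier in $Y^*$, *if and only if $T$ maps each principal ideal onto a closed subspace*. This condition is sufficient in every Banach lattice.

Theorem 3.2 removes the quasi relative interior hypothesis from Lewis's Theorem 3.5. When $X$ is a Banach space and $f$ is closed, it also admits any $T$ satisfying the corresponding closedness condition on the faces of $\operatorname{dom}f$. The inequality constraints remain finite in number throughout.

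Section 4 identifies the admissible operators on $L_p$. For $1<p<\infty$ they include many of infinite rank. To show this we extend a local inequality of Zygmund [20], Mikheev [12] and Hare [5] to lacunary series that may vanish on sets of positive measure.

## 2. Faces and their images

For a convex set $C$ and $D\subset C$, let $F(C,D)$ be the smallest face of $C$ containing $D$. If $C$ is closed, let $\operatorname{CF}(C,D)$ be the smallest closed one. We write $\operatorname{ri}C$ for the interior of $C$ relative to its *closed* affine hull, and $\delta_C$ for its indicator function. For $x\in C$, define the subspace

$$L_C(x)=\{h\mid x\pm\varepsilon h\in C\text{ for some }\varepsilon>0\}.$$

We use the following elementary facts (see [18]). First, $F(C,\{x\})=C\cap(x+L_C(x))$. Secondly, $L_H(x)=L_C(x)$ if $x$ belongs to a face $H$ of $C$. Finally, if $x=tx'+(1-t)x''$ with $x',x''\in C$ and $0<t\le1$, then

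$$x'+L_C(x')\subset x+L_C(x).\tag{2.1}$$

In the rest of this section $X$ is a Banach space, $g$ is a closed proper convex function on $X$, and $C=\operatorname{dom}g$. Operators are continuous and linear, with values in Banach spaces. For $x\in C$ the set

$$B_x=\{h\mid \|h\|\le1,\ g(x\pm h)\le g(x)+1\}$$

is closed, bounded and absolutely convex, and it spans $L_C(x)$. Hence $L_C(x)$ is a Banach space with unit ball $B_x$.

We need the Robinson–Ursescu theorem [13, 17] in the following form, obtained by applying it to the epigraph of $g$.

**Theorem 2.1.** *Let $W$ be an operator on $X$, and let $x_0\in C$. If the cone generated by $WC-Wx_0$ is a closed subspace $Z$, then $W\{x\mid g(x)\le g(x_0)+1\}$ is a neighbourhood of $Wx_0$ in $Wx_0+Z$.*

**Definition 2.2.** An operator $T$ is *facially closed* on $C$ if $TL_C(x)$ is closed for every $x\in C$.

Operators of finite rank are facially closed. The property also survives the addition of finitely many constraints.

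**Lemma 2.3.** *If $T$ is facially closed on $C$, so is $W=(T,A):X\to Y\times\mathbb R^n$.*

**Proof.** Let $L=L_C(x)$ and $N=A(L\cap\ker T)$. By the open mapping theorem, $Th\mapsto Ah+N$ is a continuous map from $TL$ to $\mathbb R^n/N$. The space $WL$ is the inverse image of its graph in $TL\times\mathbb R^n$, and so is closed. □

The next result replaces the separability arguments in [8].

**Theorem 2.4.** *If $W$ is facially closed on $C$, then $\operatorname{ri}(WC)\ne\emptyset$.*

**Proof.** Put $U=WC$. Given any sequence $(x_k)$ in $C$, choose $t_k>0$ with $\sum t_k=1$ and $\sum t_k(\|x_k\|+|g(x_k)|)<\infty$. Since $g$ is closed, $x=\sum t_kx_k$ lies in $C$. So does the renormalized sum with any one term omitted. Thus (2.1) gives

$$x_k+L_C(x_k)\subset x+L_C(x)\quad\text{for all }k.\tag{2.2}$$

We first show that $U\subset y_0+L_U(y_0)$ for some $y_0\in U$. By (2.1), the affine space $y+L_U(y)$ is the same for all convex combinations $y$ of given points $y_1,\dots,y_m\in U$ with strictly positive weights. Call it $M_m$. If no $y_0$ exists, we can choose $y_k=Wx_k$ inductively, with $x_k\in C$, so that $y_{m+1}\notin M_m$.

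Form $x$ as above. The closed affine space $M=Wx+WL_C(x)$ contains every $y_k$. By the open mapping theorem, $U$ contains a neighbourhood of $Wx$ in $M$. The points

$$z_m=\sum_{k\le m}t_ky_k\Big/\sum_{k\le m}t_k$$

converge to $Wx$ in $M$. For large $m$, therefore, $U$ contains a neighbourhood of $z_m$ in $M$. Then $y_{m+1}\in M\subset z_m+L_U(z_m)=M_m$, a contradiction.

The cone generated by $U-y_0$ is thus $L_U(y_0)$. By Theorem 2.1 it remains to show that this subspace is closed. Let $w_k\to w$ with $w_k\in L_U(y_0)$. Choose $\varepsilon_k>0$ and $x_k^\pm\in C$ with $Wx_k^\pm=y_0\pm\varepsilon_kw_k$. Their midpoint $x_k$ satisfies $Wx_k=y_0$ and $w_k\in WL_C(x_k)$. For this sequence, the point $x$ in (2.2) satisfies $Wx=y_0$. Hence $WL_C(x)$ is a closed subspace contained in $L_U(y_0)$. It contains every $w_k$, and so contains $w$. □

For lattice terminology we follow [15]. The ideal generated by a set $D$ is $I(D)$. For $u\ge0$, the principal ideal $I(u)$ equals $L_{X_+}(u)$, and it is a Banach space with unit ball $[-u,u]$. Facial closedness on $X_+$ therefore means that principal ideals have closed images.

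**Theorem 2.5.** *Let $X$ be a Banach lattice and let $W$ be facially closed on $X_+$. Every nonempty convex set $D\subset X_+$ contains a point $u$ with*

$$WI(u)=W(\operatorname{cl}I(D)).$$

*In particular, $W$ maps every ideal onto a closed subspace.*

**Proof.** The ideals $I(x)$, $x\in D$, are directed upwards, with union $I(D)$. Suppose that none of their images is largest. Then there are $u_k\in D$ with $I(u_k)$ increasing and $WI(u_k)$ strictly increasing.

Choose $t_k>0$ with $\sum t_k\|u_k\|<\infty$, and put $w=\sum t_ku_k$ and $r_m=\sum_{k>m}t_ku_k$. The set $W[-w,w]$ contains a ball of some radius $\delta>0$ in the closed subspace $Z=WI(w)$. By the Riesz decomposition property, each point of $[-w,w]$ is within $\|r_m\|$ of $I(u_m)$. Hence every unit vector of $Z$ is within $\|W\|\|r_m\|/\delta$ of the proper closed subspace $WI(u_m)$. For large $m$ this contradicts Riesz's lemma.

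So $WI(D)=WI(u)$ for some $u\in D$. This space is closed, and therefore equals $W(\operatorname{cl}I(D))$. For the last assertion, take $D$ to be the positive cone of the ideal. □

## 3. Facial reduction

We return to (P), and put $W=(T,A)$ and $Q=\{c\}\times(b+K)$. Throughout this section we assume that *either $Y$ is finite-dimensional, or $X$ is a Banach space and $f$ is closed*.

For a convex set $E\supset D$, consider the following conditions on a feasible point $x_0$ and a pair $(\eta,\lambda)\in Y^*\times\mathbb R^n$:

(A) $\lambda\in K^\circ$, that is, $\lambda^{\mathrm T}k\le0$ for all $k\in K$.

(B$_E$) $x_0$ minimizes $f(x)+\eta(Tx)+\lambda^{\mathrm T}Ax$ over $E$.

(C) $\lambda^{\mathrm T}(Ax_0-b)=0$.

These conditions imply that $x_0$ is optimal, since for feasible $x$ they give $f(x)\ge f(x)+\lambda^{\mathrm T}(Ax-b)\ge f(x_0)$. We say that *the multiplier rule holds on $E$* if, conversely, every optimal $x_0$ satisfies them for some $(\eta,\lambda)$. The relevant qualification is

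$$(\mathrm{CQ}_E)\qquad \operatorname{ri}W(E\cap\operatorname{dom}f)\cap Q\ne\emptyset.$$

The following proposition is of a standard kind (compare [19]). We include its proof.

**Proposition 3.1.** *Let $E\supset D$ be convex, with $E\cap\operatorname{dom}f$ closed relative to $\operatorname{dom}f$, and assume $(\mathrm{CQ}_E)$. If the value $\alpha$ of (P) is finite, there are $\eta\in Y^*$ and $\lambda\in K^\circ$ with*

$$f(x)+\eta(Tx-c)+\lambda^{\mathrm T}(Ax-b)\ge\alpha\quad\text{for all }x\in E.\tag{3.1}$$

*Consequently the multiplier rule holds on $E$.*

**Proof.** Let $g=f+\delta_E$, which is closed if $f$ is. Let $M$ be the closed affine hull of $W\operatorname{dom}g$, and choose $y_0\in Q\cap\operatorname{ri}(W\operatorname{dom}g)$. The convex set $\{(Wx,t)\mid t\ge g(x)\}$ has an interior point $(y_0,t_0)$ in $M\times\mathbb R$. If $Y$ is finite-dimensional, this follows by surrounding $y_0$ with a simplex. Otherwise it follows from Theorem 2.1.

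Separate this set from the disjoint convex set $(Q\cap M)\times(-\infty,\alpha)$. The separating hyperplane is not vertical, because $y_0\in Q\cap M$. So there is a continuous affine function $a$ on $M$ with $a(Wx)\le g(x)$ on $\operatorname{dom}g$ and $a\ge\alpha$ on $Q\cap M$. Extend $a$ to a continuous affine function on $Y\times\mathbb R^n$.

Let $\pi$ be the quotient map modulo $M-y_0$. Minimizing $a(y)$ subject to $y\in Q$ and $\pi(y-y_0)=0$ is a consistent finite-dimensional linear program, with value at least $\alpha$. Linear programming duality and the Hahn–Banach theorem give a continuous linear functional $\xi$ with $a(y)+\xi\pi(y-y_0)\ge\alpha$ on $Q$. The added term vanishes on $M$, so we may assume that $a\ge\alpha$ on all of $Q$.

Write $a(y,z)=\alpha'-\eta(y-c)-\lambda^{\mathrm T}(z-b)$. Then $\alpha'\ge\alpha$ and $\lambda\in K^\circ$, and (3.1) follows. At an optimal $x_0$, (3.1) gives first (C) and then (B$_E$). □

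**Theorem 3.2.** *Let (P) be consistent. Assume either that $Y$ is finite-dimensional, or that $X$ is a Banach space, $f$ is closed and $T$ is facially closed on $\operatorname{dom}f$.*

(i) *The face $F=F(\operatorname{dom}f,D)$ is closed relative to $\operatorname{dom}f$ and satisfies $(\mathrm{CQ}_F)$. Hence the multiplier rule holds on $F$.*

(ii) *The set $E=\operatorname{CF}(\operatorname{cl}\operatorname{dom}f,D)$ satisfies $(\mathrm{CQ}_E)$ if and only if $E\cap\operatorname{dom}f=F$. This is so whenever $E\cap\operatorname{dom}f$ is dense in $E$, and the multiplier rule then holds on $E$.*

**Proof.** Let $H$ be any relatively closed face of $\operatorname{dom}f$ containing $D$. Then $\operatorname{ri}(WH)\neq\emptyset$. This is clear if $Y$ is finite-dimensional. Otherwise, apply Lemma 2.3 and Theorem 2.4 to $g=f+\delta_H$. We make two observations.

First, *if $(\mathrm{CQ}_H)$ holds then $H=F$.* Take $y_0\in Q\cap\operatorname{ri}(WH)$. For any $x\in H$ there are $x'\in H$ and $0<t<1$ with $W(tx+(1-t)x')=y_0$. This convex combination is feasible, so $x\in F$. The inclusion $F\subset H$ is immediate.

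Secondly, *if $(\mathrm{CQ}_H)$ fails, some continuous affine function $\psi$ on $X$ is nonnegative on $\operatorname{cl}H$, zero on $D$, and not identically zero on $H$.* To obtain it, separate $\operatorname{ri}(WH)$ from the convex set $WD\subset Q\cap WH$ within the closed affine hull of $WH$. Then extend the separating function and compose it with $W$.

Now let $H$ be the intersection of all relatively closed faces of $\operatorname{dom}f$ containing $D$. A function $\psi$ as above would give a smaller such face, namely $H\cap\psi^{-1}(0)$. So $(\mathrm{CQ}_H)$ holds and $H=F$, which proves (i).

For (ii), take $H=E\cap\operatorname{dom}f$. The equivalence follows from (i) and the first observation. If $\operatorname{cl}H=E$ and $(\mathrm{CQ}_H)$ failed, then $E\cap\psi^{-1}(0)$ would be a closed face of $\operatorname{cl}\operatorname{dom}f$ containing $D$ and smaller than $E$. The multiplier rules follow from Proposition 3.1. □

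For finite-dimensional $Y$, part (i) is a domain space form of the reduction in [3] and [8, (3.1)]. Part (ii) contains Theorem 3.5 of [8] without its first hypothesis. In the same way, Corollary 3.6 of [8] needs no separability.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, if $\operatorname{dom}f$ is closed then the multiplier rule holds on $\operatorname{CF}(\operatorname{dom}f,D)$.* □

We next show that any failure of facial closedness on a closed convex set produces a problem that facial reduction cannot repair.

**Theorem 3.4.** *Let $C$ be a closed convex subset of a Banach space, let $u\in C$, and suppose that $TL_C(u)$ is not closed. Then there is a closed convex function $f$, with domain $F(C,\{u\})$, such that $u$ minimizes $f$ subject to $Tx=Tu$, but $u$ minimizes $f+\eta\circ T$ for no $\eta\in Y^*$.*

**Proof.** Put $L=L_C(u)$ and $Z=\operatorname{cl}TL$. Let $|\cdot|_u$ be the gauge of the unit ball $B_u=\{h\mid\|h\|\le1,\ u\pm h\in C\}$ of $L$. This gauge is lower semicontinuous on $X$ and equals $+\infty$ off $L$.

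The map $T:L\to Z$ has dense, nonclosed range. By the closed range theorem, its adjoint has nonclosed range. Hence there are $\eta_k\in Y^*$ such that $\eta_k\circ T$ converges in $L^*$ to a functional $\ell$ that is not of the form $\eta\circ T$ with $\eta\in Y^*$. Define

$$f(x)=\sup_{k\ge1}\{\eta_k(T(x-u))-1/k\}+\max\{0,|x-u|_u-1\}+\delta_C(x).$$

This function is closed and convex, with domain $C\cap(u+L)=F(C,\{u\})$. If $Tx=Tu$, then $f(x)\ge0=f(u)$.

For $h\in B_u$ and $0<t\le1$,

$$\frac{f(u+th)}t=\sup_k\Big\{\eta_k(Th)-\frac1{kt}\Big\},$$

and this tends to $\ell(h)$ as $t\downarrow0$. If $u$ minimized $f+\eta\circ T$, we would have $\ell+\eta\circ T\ge0$ on the symmetric set $B_u$. Then $\ell=-\eta\circ T$ on $L$, a contradiction. □

Theorems 3.2(i) and 3.4 together give a characterization for any closed convex set $C$ in a Banach space. The operator $T$ is facially closed on $C$ exactly when the multiplier rule holds on $F(C,D)$ for every consistent (P) in which $f$ is closed and $\operatorname{dom}f$ is a face of $C$.

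In a lattice we can allow domains that are not faces. A set is *saturated* if it contains the order interval between any two of its comparable points. The following lemma avoids the band projections used in [8, Lemma 3.8].

**Lemma 3.5.** *Let $X$ be a normed lattice, and let $G$ be a dense, saturated subset of $X_+$ containing 0. For every ideal $J$, the set $J\cap G$ is dense in $J\cap X_+$.*

**Proof.** Let $x\in J\cap X_+$, and choose $x_k\in G$ with $x_k\to x$. Then $x_k\wedge x\in[0,x]\cap[0,x_k]\subset J\cap G$, and $x_k\wedge x\to x$. □

Call a closed convex function on a Banach lattice *admissible* if its domain is saturated, contains 0, and is a dense subset of the positive cone of some closed ideal. The objectives in [8, Theorem 3.9] are those for which this ideal is $X$.

**Theorem 3.6.** *Let $X$ be a Banach lattice, $Y$ a Banach space, and $T:X\to Y$ continuous and linear. The following are equivalent.*

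(i) *$T$ maps every principal ideal onto a closed subspace.*

(ii) *For every consistent problem (P) with admissible $f$, the set $E=X_+\cap\operatorname{cl}I(D)$ satisfies $(\mathrm{CQ}_E)$.*

(iii) *For every such problem, the multiplier rule holds on $E=X_+\cap\operatorname{cl}I(D)$.*

*If $X$ is separable and order complete, the equivalence persists when* (ii) *and* (iii) *are restricted to problems with $\operatorname{dom}f$ dense in $X_+$, $n=1$ and $K=\{0\}$.*

**Proof.** (i)⇒(ii). By Lemma 2.3 and Theorem 2.5, there is a feasible $u$ such that the closed subspace $Z=WI(u)$ contains $WE$. The open mapping theorem shows that $W[-u,u]$ is a neighbourhood of 0 in $Z$.

Let $U=W(E\cap\operatorname{dom}f)\subset Z$. By saturation,

$$U\supset W[0,u]=\tfrac12Wu+\tfrac12W[-u,u],$$

so $U$ has nonempty interior in $Z$. Lemma 3.5, applied within the closed ideal in the definition of admissibility, gives

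$$\operatorname{cl}U\supset WE\supset W[0,2u]=Wu+W[-u,u].$$

A convex set with nonempty interior has the same interior as its closure. Therefore $Wu\in Q\cap\operatorname{ri}U$.

(ii)⇒(iii). This is Proposition 3.1.

(iii)⇒(i). Suppose that $TI(u)$ is not closed for some $u\ge0$, and let $J=\operatorname{cl}I(u)$. Theorem 3.4, with $C=X_+$, gives a function $f$ with domain $I(u)\cap X_+$, which is admissible. Take $c=Tu$ and no further constraints. Then $u\in D\subset J$, so $E=J\cap X_+$ contains $\operatorname{dom}f$. The multiplier rule on $E$ fails at $u$.

Finally, let $X$ be separable and order complete. Then $J$ is the range of a band projection $P$ [15, Theorems II.5.14 and II.2.10], as in the proof of [8, Lemma 3.8]. Separability also gives a strictly positive functional $a=\sum2^{-k}|x_k^*|$, where $(x_k^*)$ is a norming sequence of unit functionals.

Replace $f$ by $f\circ P+\delta_{X_+}$. Its domain is the positive cone of the dense ideal $I(u)+J^\perp$. Add the single equation $a(x-Px)=0$, which for $x\ge0$ says that $x\in J$. The feasible region, the set $E$, and the objective on $E$ are all unchanged. So the rule fails for this problem too. □

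Under (i), Proposition 3.1 also gives dual attainment whenever the value is finite, whether or not (P) has a solution:

$$\inf(\mathrm P)=\max_{\eta\in Y^*,\ \lambda\in K^\circ}\big\{-\eta(c)-\lambda^{\mathrm T}b-(f+\delta_E)^*(-T^*\eta-A^*\lambda)\big\}.$$

The necessity of (i) refers to the whole class of problems. An individual problem may have multipliers although (i) fails.

## 4. Examples in $L_p$

Let $(S,\mu)$ be a $\sigma$-finite measure space and $X=L_p(S,\mu)$, where $1\le p<\infty$ and $1/p+1/q=1$. The constraint functions form the subspace $V=T^*Y^*$ of $L_q$. We write $V|_B$ for the space of their restrictions to a measurable set $B$. In this section, facial closedness always refers to $X_+$.

**Theorem 4.1.** *Let $u\in X_+$ and $B=\{u>0\}$. Then $TI(u)$ is closed if and only if $V|_B$ is closed in $L_1(B,u\,d\mu)$. Moreover, $T$ is facially closed if and only if, for every measurable $B$, the space $V|_B$ contains all finite almost everywhere limits of its sequences.*

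**Proof.** Let $Z=\operatorname{cl}TI(u)$. The adjoint of $T:I(u)\to Z$ has range consisting of the functionals $h\mapsto\int vh\,d\mu$ with $v\in V|_B$. The norm of such a functional in $I(u)^*$ is $\int_B|v|u\,d\mu$. The first assertion is thus the closed range theorem.

Convergence in $L_1(u\,d\mu)$ implies almost everywhere convergence of a subsequence, so the condition in the second assertion is sufficient. Conversely, suppose that $v_k\in V|_B$ converge almost everywhere to a finite function $v$. Choose $0\le u_0\in L_1\cap L_p$ with $\{u_0>0\}=B$, and put $u=u_0/(1+\sup_k|v_k|)$ on $B$ and $u=0$ elsewhere. By dominated convergence, $v_k\to v$ in $L_1(u\,d\mu)$. If $T$ is facially closed, it follows that $v\in V|_B$. □

**Corollary 4.2.** *An operator on $L_1(S,\mu)$ is facially closed if and only if it has finite rank.*

**Proof.** Suppose $T$ is facially closed, and take $u>0$ almost everywhere with $\int u\,d\mu=1$. Then $V$ is a closed subspace of $L_1(u\,d\mu)$ consisting of essentially bounded functions. By Grothendieck's theorem [14, Theorem 5.2], every such subspace is finite-dimensional. The converse is clear. □

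Thus Lewis's restriction to finitely many constraints cannot be relaxed in $L_1$. We now turn to $p>1$.

**Example.** Let $1<p<\infty$, let $T$ be facially closed, and suppose that

$$\text{(CAP)}\qquad\inf\{(1/p)\|x\|_p^p\mid Tx=c,\ x\ge0\}$$

is consistent. It has a unique solution $x_0$, by reflexivity and strict convexity. The closed ideal $\operatorname{cl}I(D)$ is $L_p(S_1)$, where $S_1$ is the essentially smallest set supporting all feasible functions [8, Theorem 4.1]. Applying Theorem 3.6 and minimizing the Lagrangian pointwise, we obtain

$$x_0=\chi_{S_1}\,v_+^{\,q-1}\quad\text{for some }v\in V.\tag{4.1}$$

Conversely, a feasible function of this form is optimal. When $T$ has finite rank, this is the formula in [11].

To find operators of infinite rank, let $S$ now be a compact metrizable abelian group with normalized Haar measure $\mu$. Write its countable dual group $\Gamma$ additively, with characters $e_\gamma$. For $\Lambda\subset\Gamma$, let $L^2_\Lambda$ be the space of complex $L_2$ functions with spectrum in $\Lambda$, and let $v_\Lambda$ be the orthogonal projection of $v$ onto it.

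Fix $r>2$. Let $\kappa(\Lambda)$ be the supremum of $\|v\|_r/\|v\|_2$ over nonzero trigonometric polynomials in $L^2_\Lambda$, with $\kappa(\emptyset)=0$. The set $\Lambda$ is a *$\Lambda(r)$ set* if $\kappa(\Lambda)<\infty$. The family

$$\Omega_M=\{\Lambda\mid\kappa(\Lambda)\le M\}$$

is closed under translation, passage to subsets, and increasing unions. If $M<1$, it contains only $\emptyset$.

For a finite symmetric set $\Theta\subset\Gamma$, join two points of $\Lambda$ when their difference lies in $\Theta$. The connected components of this graph are the *$\Theta$-components* of $\Lambda$. The following lemma is close to known facts about parallelepipeds and gaps in $\Lambda(r)$ sets [6, 12].

**Lemma 4.3.** (i) *There is $\rho>1$, depending only on $r$, such that $\kappa(\Lambda)\ge\rho\,\kappa(\Delta)$ whenever $\Lambda$ contains two disjoint translates of a finite set $\Delta$.*

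(ii) *For fixed $M$ and $\Theta$, the $\Theta$-components of the members of $\Omega_M$ have uniformly bounded cardinality.*

**Proof.** (i) Let $\rho=2^{-1/2}\big(\int_0^1|1+e^{2\pi it}|^r\,dt\big)^{1/r}$. Strict convexity gives $\rho>1$. Suppose the translates are $\gamma+\Delta$ and $\gamma'+\Delta$, and let $v\in L^2_\Delta$. The functions $w_t=(e_\gamma+e^{2\pi it}e_{\gamma'})v$ lie in $L^2_\Lambda$, and

$$\|w_t\|_2=\sqrt2\,\|v\|_2,\qquad\int_0^1\|w_t\|_r^r\,dt=(\sqrt2\rho)^r\|v\|_r^r.$$

The assertion follows.

(ii) The claim is trivial for $M<1$, so it suffices to pass from $M/\rho$ to $M$. Let $m$ be a bound for $\Omega_{M/\rho}$. Let $\mathcal D$ be the finite family of $\Theta$-connected sets that contain 0 and have $m+1$ points.

Consider a component of $\Lambda\in\Omega_M$ with more than $m$ points. To each of its points $\gamma$, assign some $\Delta\in\mathcal D$ with $\gamma+\Delta\subset\Lambda$. No such $\Delta$ lies in $\Omega_{M/\rho}$. By (i), two points assigned the same $\Delta$ therefore differ by an element of $\Delta-\Delta$. So the component has at most $(m+1)^2|\mathcal D|$ points. □

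Zygmund [20] bounded $\int_B|v|^2\,d\mu$ below by a multiple of $\|v\|_2^2$ for lacunary series on the circle, when $\mu(B)>0$. Mikheev [12] treated $\Lambda(r)$ sets of integers. Hare [5, Theorem 3.5] treated compact abelian groups, under a further necessary condition on $\Lambda$. Such an inequality excludes nonzero constraint functions that vanish on $B$, and these are just what make facial reduction necessary. The following version allows them.

**Theorem 4.4.** *Let $r>2$ and $M<\infty$, and let $B\subset S$ be measurable. Put $N(\Lambda)=\{w\in L^2_\Lambda\mid w=0\text{ a.e. on }B\}$. There are $\varepsilon>0$ and an open subgroup $H$ of $S$ such that, for every $\Lambda\in\Omega_M$:*

(i) *$\int_B|v|^2\,d\mu\ge\varepsilon\|v\|_2^2$ for all $v\in L^2_\Lambda$ orthogonal to $N(\Lambda)$;*

(ii) *each $w\in N(\Lambda)$ vanishes a.e. on every coset of $H$ that meets $B$ in positive measure.*

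Step 2 of the proof uses small translations in the spirit of Amrein and Berthier [1]. Step 3 adapts the nested localization argument of Lindner and Seidel [10].

**Proof.** Write $\beta(v)=\int_B|v|^2\,d\mu$. Choose increasing finite subgroups $\Phi_k$ whose union is the torsion subgroup of $\Gamma$. Choose real trigonometric polynomials $P_k$ with $\|\chi_B-P_k\|_{r/(r-2)}\le2^{-k}$. Let $\Theta_k$ be increasing finite symmetric sets containing $\Phi_k$ and the spectrum of $P_k$. We call the $\Theta_k$-components simply *$k$-components*.

Let $\Lambda\in\Omega_M$ and $v\in L^2_\Lambda$. Summing over the $k$-components $\Delta$ of $\Lambda$, we have $\int P_k|v|^2\,d\mu=\sum_\Delta\int P_k|v_\Delta|^2\,d\mu$, because the cross terms vanish. Hölder's inequality gives

$$\Big|\beta(v)-\sum_\Delta\beta(v_\Delta)\Big|\le2^{1-k}M^2\|v\|_2^2.\tag{4.2}$$

Let $N_k(\Lambda)$ be the closed span of those members of $N(\Lambda)$ whose spectrum lies in a single coset of $\Phi_k$. Define

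$$\nu_k(\Lambda)=\inf\{\beta(v)\mid v\in L^2_\Lambda,\ \|v\|_2=1,\ v\perp N_k(\Lambda)\},$$

with $\inf\emptyset=+\infty$. This quantity is nondecreasing in $k$ and invariant under translation of $\Lambda$. Since $\Phi_k\subset\Theta_k$, the space $N_k(\Lambda)$ is the orthogonal sum of the spaces $N_k(\Delta)$ over the $k$-components. Together with (4.2), this gives

$$\nu_k(\Lambda)\le\inf_\Delta\nu_k(\Delta)\le\nu_k(\Lambda)+2^{1-k}M^2.\tag{4.3}$$

We shall prove that

$$\text{there are $k$ and $\varepsilon>0$ with $\nu_k(\Lambda)\ge\varepsilon$ for all $\Lambda\in\Omega_M$.}\tag{4.4}$$

This implies $N(\Lambda)=N_k(\Lambda)$, and hence (i). It also gives (ii), with $H$ the annihilator of $\Phi_k$, because a function with spectrum in one coset of $\Phi_k$ has constant modulus on each coset of $H$.

Statement (4.4) is trivial for $M<1$. Assume it for $M/\rho$, with constants $k$ and $\varepsilon$, and increase $k$ until $2^{1-k}M^2\le\varepsilon/2$. We deduce (4.4) for $M$ in three steps.

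*Step 1: for each $\Lambda\in\Omega_M$, the map $v\mapsto\chi_Bv$ has closed range on $L^2_\Lambda$.* By Lemma 4.3(ii), the $k$-components of $\Lambda$ fall into finitely many translation classes. Those whose class occurs only once have a finite union $\Lambda_0$. All the others lie in $\Omega_{M/\rho}$, by Lemma 4.3(i).

If $v\perp N_k(\Lambda)$ and $v_{\Lambda_0}=0$, the inductive hypothesis and (4.2) give $\beta(v)\ge(\varepsilon/2)\|v\|_2^2$. Thus the map vanishes on $N_k(\Lambda)$, and is bounded below on a closed subspace of finite codimension in the orthogonal complement. Its range is therefore closed. Hence there is $\varepsilon_\Lambda>0$ with

$$\beta(v)\ge\varepsilon_\Lambda\|v\|_2^2\quad\text{for all }v\in L^2_\Lambda\text{ with }v\perp N(\Lambda).$$

*Step 2: for each $\Lambda\in\Omega_M$, there is $j$ with $\nu_j(\Lambda)>0$.* Let $w\in N(\Lambda)$ and $w^s=w(\cdot+s)$. The component $v$ of $w^s$ orthogonal to $N(\Lambda)$ agrees with $w^s$ on $B$, so it vanishes on $B\cap(B-s)$. Therefore

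$$\varepsilon_\Lambda\|v\|_2^2\le\beta(v)\le\mu(B\setminus(B-s))^{1-2/r}M^2\|v\|_2^2.$$

This forces $v=0$ for all $s$ in a symmetric neighbourhood of 0 that does not depend on $w$. So $N(\Lambda)$ is invariant under translation by an open subgroup $H'$.

The annihilator $\Phi$ of $H'$ is finite, and so lies in some $\Phi_j$. The projection $w_{\gamma+\Phi}$ is the average of $\overline{e_\gamma(s)}\,w^s$ over $s\in H'$, and hence belongs to $N(\Lambda)$. Thus $N(\Lambda)=N_j(\Lambda)$ and $\nu_j(\Lambda)\ge\varepsilon_\Lambda$.

*Step 3: uniformity.* If (4.4) fails, choose $\Lambda_m\in\Omega_M$ with $\nu_m(\Lambda_m)<2^{-m}$. Apply (4.3) at the levels $j=m,m-1,\dots,1$ in turn. This gives nonempty sets

$$\Lambda_m\supset\Delta_{m,m}\supset\dots\supset\Delta_{m,1},$$

where $\Delta_{m,j}$ is a $j$-component of each set preceding it, and

$$\nu_j(\Delta_{m,j})<2^{-m}+M^2\sum_{i=j}^m2^{1-i}\le2^{-j}(1+4M^2).$$

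Translate so that $0\in\Delta_{m,1}$. By Lemma 4.3(ii), for each $j$ there are only finitely many possibilities for $\Delta_{m,j}$. Along a diagonal subsequence, each $\Delta_{m,j}$ is eventually equal to a set $\Delta_j$.

The increasing union $\Lambda=\bigcup_j\Delta_j$ lies in $\Omega_M$, and $\Delta_j$ is one of its $j$-components. By (4.3), $\nu_j(\Lambda)\le2^{-j}(1+4M^2)$ for all $j$. Since $\nu_j(\Lambda)$ is nondecreasing in $j$, it is always zero. This contradicts Step 2. □

For a symmetric set $\Lambda\subset\Gamma$, let $T_\Lambda$ be the quotient map of real $L_p(S)$ by the subspace $\{x\mid\hat x=0\text{ on }\Lambda\}$. The equation $T_\Lambda x=c$ prescribes the Fourier coefficients of $x$ on $\Lambda$. Here $V$ is the space of real $L_q$ functions with spectrum in $\Lambda$.

**Theorem 4.5.** *Let $S$ be a compact metrizable abelian group, let $\Lambda\subset\Gamma$ be symmetric, and let $1<p<\infty$.*

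(i) *If $\Lambda$ is a $\Lambda(r)$ set for some $r>2$ with $r\ge q$, then $T_\Lambda$ is facially closed.*

(ii) *If $p<2$, then $T_\Lambda$ is facially closed if and only if $\Lambda$ is a $\Lambda(q)$ set.*

(iii) *Under the hypothesis of* (i)*, the set $S_1$ for any consistent problem* (CAP) *with $T=T_\Lambda$ is, up to a null set, a finite union of cosets of an open subgroup.*

**Proof.** (i) Let $M=\kappa(\Lambda)$. By Hölder's inequality, the $L_t$ norms with $1\le t\le r$ are equivalent on polynomials with spectrum in $\Lambda$. So $V$ consists of the real members of $L^2_\Lambda$.

Let $u\in X_+$ and $B=\{u>0\}$, and take $\varepsilon$ from Theorem 4.4. Choose $\delta>0$ so that $B'=\{u>\delta\}$ satisfies $\mu(B\setminus B')^{1-2/r}M^2\le\varepsilon/2$. For $v\in V$ with $v\perp N(\Lambda)$ and $\|v\|_2=1$, Hölder's inequality gives

$$\frac\varepsilon2\le\int_{B'}|v|^2\,d\mu\le\Big(\frac1\delta\int|v|u\,d\mu\Big)^{(r-2)/(r-1)}M^{r/(r-1)}.$$

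Also $\int|v|u\,d\mu\le\|v\|_q\|u\|_p$. The norms of $L_2$ and $L_1(u\,d\mu)$ are therefore equivalent on $V\cap N(\Lambda)^\perp$. Since $N(\Lambda)$ is closed under conjugation, every member of $V$ agrees on $B$ with a member of this complete space. So $V|_B$ is closed in $L_1(u\,d\mu)$, and Theorem 4.1 applies.

(ii) Sufficiency is (i) with $r=q$. Conversely, Theorem 4.1 with $u=1$ shows that $V$ is closed in $L_1$. By the open mapping theorem, the $L_1$ and $L_q$ norms are equivalent on $V$. Taking real and imaginary parts shows that $\Lambda$ is a $\Lambda(q)$ set.

(iii) By Theorem 2.5, there is a feasible $u$ such that $TL_p(S_1)$ is the closed subspace $TI(u)$. Apply Theorem 4.4 with $B=S_1$, and let $S'$ be the union of the cosets of $H$ that meet $S_1$ in positive measure. Then $S_1\subset S'$ up to a null set.

Every $v\in V$ that vanishes on $S_1$ vanishes on $S'$. By the Hahn–Banach theorem, $T\chi_{S'}=Th$ for some $h\in I(u)$. For small $t>0$, the function $u-th+t\chi_{S'}$ is feasible and strictly positive on $S'$. Hence $S'=S_1$ up to a null set. □

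For $p\ge2$ we have proved only the sufficient condition (i).

**Example.** Let $S=\{-1,1\}^{\mathbb N}$, and let $\Lambda$ consist of the products of at most $d$ coordinates. This is a $\Lambda(r)$ set for every $r$, by Bonami's inequality [2]. Problem (CAP) now asks for the density of least $L_p$ norm, $1<p<\infty$, with *all* of its $d$-dimensional marginals prescribed.

Whenever the problem is consistent, its solution has the form (4.1). The function $v$ is a multilinear polynomial of degree at most $d$ in infinitely many variables, with square-summable coefficients. By Theorem 4.5(iii), the set $S_1$ depends on only finitely many coordinates.

The factor $\chi_{S_1}$ cannot be omitted, even when $d=1$. Let $g=\sum_{k\ge2}s_k/k$, and prescribe the marginals of

$$x_0=\chi_{\{s_1=1\}}\,g_+^{\,q-1}.$$

Every feasible function vanishes where $s_1=-1$. So $x_0$ has the form (4.1) and is optimal. If $x_0=v_+^{\,q-1}$ with $v\in V$, then $v\le0$ on $\{s_1=-1\}$. A Rademacher series that is essentially bounded above has absolutely summable coefficients, so $v$ would be bounded. But $x_0$ is unbounded.

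## References

[1] W.O. Amrein and A.M. Berthier, "On support properties of $L^p$-functions and their Fourier transforms," *Journal of Functional Analysis* 24 (1977) 258–267.

[2] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier* 20 (1970) 335–402.

[3] J.M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *Journal of the Australian Mathematical Society (Series A)* 30 (1981) 369–380.

[4] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika* 48 (2012) 637–689.

[5] K.E. Hare, *Thin Sets and Strict-Two-Associatedness*, Ph.D. thesis (University of British Columbia, 1986).

[6] K.E. Hare, "Arithmetic properties of thin sets," *Pacific Journal of Mathematics* 131 (1988) 143–155.

[7] C. Léonard, "Convex minimization problems with weak constraint qualifications," arXiv:0710.1463.

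[8] A.S. Lewis, "Facial reduction in partially finite convex programming," *Mathematical Programming* 65 (1994) 123–138.

[9] Y. Lin, T. Liu and B.F. Lourenço, "Facial reduction for nice (and non-nice) convex programs," preprint, Optimization Online (2025).

[10] M. Lindner and M. Seidel, "An affirmative answer to a core issue on limit operators," *Journal of Functional Analysis* 267 (2014) 901–917.

[11] C.A. Micchelli, P.W. Smith, J. Swetits and J.D. Ward, "Constrained $L_p$ approximation," *Constructive Approximation* 1 (1985) 93–102.

[12] I.M. Mikheev, "On lacunary series," *Mathematics of the USSR-Sbornik* 27 (1975) 481–502.

[13] S.M. Robinson, "Regularity and stability for convex multivalued functions," *Mathematics of Operations Research* 1 (1976) 130–143.

[14] W. Rudin, *Functional Analysis*, 2nd ed. (McGraw-Hill, New York, 1991).

[15] H.H. Schaefer, *Banach Lattices and Positive Operators* (Springer-Verlag, Berlin, 1974).

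[16] M.S. Scott, "Bilateral facial reduction: qualification-free subdifferential calculus and exact duality," arXiv:2510.12244.

[17] C. Ursescu, "Multifunctions with convex closed graph," *Czechoslovak Mathematical Journal* 25 (1975) 438–441.

[18] S. Weis, "A note on faces of convex sets," arXiv:2404.00832.

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces* (World Scientific, Singapore, 2002).

[20] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed. (Cambridge University Press, Cambridge, 1959).
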